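# Almost Every High-NDCG Ranking Finds a Good Architecture on a Constant Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In Neural Architecture Search (NAS), a ranker orders $n$ architectures and only the first $k$ are trained. Zhang et al. (2021) bound the best of these $k$ from below when Normalized Discounted Cumulative Gain (NDCG) is at least $\nu$. Their bound needs $k>(n+1)-(n+1)^\nu$, which is almost the whole space. We determine the exact worst-case guarantee for all $n$, $k$ and $\nu$, and show that a linear budget is unavoidable if every ranking must be covered.

Our main result is that a constant budget covers almost every ranking. Consider the rankings whose NDCG closes at least a fraction $\rho$ of the gap between chance and perfection. If $k\ge2$ and $k>2^{1/\rho}-2$, then all but an $O(1/n)$ fraction of them find an architecture with at least $\phi_k(\rho)-\varepsilon$ times the best gain. The function $\phi_k(\rho)\ge\min\{\rho,1/2\}$ is explicit, and the result is uniform over all relevance scores. Both the budget threshold and $\phi_k$ are sharp. Kendall's tau admits no such guarantee.

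## 1 Introduction

A performance ranker is useful if a good architecture appears among the few that can be trained. Zhang et al. (2021) argue that NDCG reflects this goal better than Kendall's tau (KdT). Their main theorem (Theorem 3.2 there) states that
$$
\mathrm{NDCG}\ge\nu\ \text{ and }\ k>(n+1)-(n+1)^\nu
\quad\Longrightarrow\quad
\mathrm{TopK}\ge\nu\,\frac{\sum_i c_ir_i}{\sum_i c_i}. \tag{1}
$$
Here $r_i$ are the relevance scores in decreasing order, and TopK is the best relevance in the first $k$ positions. With $w_i=1/\log_2(i+1)$, the weights are $c_i=w_i-w_{i+k}/\nu$ for $i\le n-k$ and $c_i=w_i$ otherwise.

This statement has three limitations. Its budget is nearly $n$, whereas experiments use budgets such as $k=10$. It compares TopK with an average of the scores rather than with the best score. It also says nothing about KdT. In addition, (1) is false as stated, as an example with two architectures shows in Section 3.3.1.

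We first replace (1) by the exact bound, which shows that no worst-case argument can explain small budgets. We then count the rankings that meet the NDCG threshold and fail, and show that they are rare. Meeting the threshold is itself a rare event, so the count needs a conditional tail inequality for random permutations, which we prove.

Our contributions are:

- **Every ranking.** We find the least TopK compatible with $\mathrm{NDCG}\ge\nu$, for known and for unknown scores, with no condition on the budget (Theorem 3.2).
- **Almost every ranking.** We reduce the budget to a constant and compare TopK with the best architecture. The budget threshold and the guarantee are both sharp (Theorem 3.4, the main result).
- **A separation from KdT.** When the variance of the gains is bounded below, the first architecture alone is almost always nearly optimal (Theorem 3.6). Under a KdT threshold, even typical rankings can need a linear budget (Proposition 3.7).

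## 2 Related works

**Guarantees from ranking metrics.** The closest work is Zhang et al. (2021), and we know of no later improvement of (1). Their Theorem 3.3 treats a uniformly random ranking conditioned on TopK. We use the same uniform model and condition on NDCG instead. Pu et al. (2026) bound the worst-case transfer of regret between NDCG, AUC and accuracy. Viola (2026) studies the worst-case decision regret allowed by correlations and rank violations, including top-$k$ screening, and finds correlations vacuous on long lists. These two works do not bound how many rankings behave badly.

**Theory of NDCG.** The metric is due to Järvelin and Kekäläinen (2002). Wang et al. (2013) show that on i.i.d. data it tends to 1 for every ranker. We therefore measure it relative to chance, a type of normalization studied by Feng and Karmaker (2023). Decomposing gains into level sets, as in our proof of Theorem 3.2, is standard. Wang et al. (2026) use it for a different NDCG certificate.

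**Conditional tail bounds.** Devroye and Lugosi (2008) and Keller and Klein (2019) prove local tail bounds for independent variables. We take from Keller and Klein the idea of deriving such a bound from approximate log-concavity of the tail. To prove that property for permutations, we adapt the cycle-by-cycle encoding of Jerrum and Sinclair (1989).

## 3 NDCG: a guarantee for top-$k$ performance in NAS

### 3.1 Problem formulation

An *instance* consists of $n$ architectures with relevance scores $r_1\ge\dots\ge r_n\ge0$, where $r_1>r_n$. We call architecture 1 the *ace*. A ranking is a permutation $\pi$ that puts architecture $\pi(i)$ in position $i$. Write
$$
g_i=\frac{2^{r_i}-1}{2^{r_1}-1},\qquad
L(m)=\sum_{i\le m}w_i,\qquad
D(\pi)=\sum_{i\le n}w_ig_{\pi(i)}.
$$
Then $\mathrm{NDCG}(\pi)=D(\pi)/D(\mathrm{id})$. Every nonconstant sequence $1=g_1\ge\dots\ge g_n\ge0$ of *gains* comes from an instance.

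**Definition 3.1.** For a budget $1\le k<n$, let $\mathrm{TopK}=\max_{i\le k}r_{\pi(i)}$ and $G_k=\max_{i\le k}g_{\pi(i)}$.

A bound $G_k\ge x>0$ gives
$$
\mathrm{TopK}\ge\log_2(1-x+x2^{r_1})\ge\max\{xr_1,\ r_1-\log_2(1/x)\}. \tag{2}
$$

### 3.2 NDCG relative to chance

Let $\Pr$ and $\mathbb E$ refer to a uniformly random ranking, and let $\nu_0=\mathbb E[\mathrm{NDCG}]$. We write the threshold as $\nu=\nu_0+\rho(1-\nu_0)$ with $0<\rho\le1$. With $X=D-\mathbb ED$ and $M=X(\mathrm{id})>0$,
$$
\mathrm{NDCG}\ge\nu\iff X\ge\rho M.
$$
We denote by $\Pr_\rho$ the uniform distribution on the rankings that satisfy this condition.

The hypothesis is thus the NDCG hypothesis of (1), with a different parameter. The change of parameter is necessary. For $g=(1,x,\dots,x)$ with any fixed small $x>0$, all rankings have NDCG tending to 1, while almost all have $G_k=x$ for fixed $k$.

### 3.3 Theoretical analysis

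All proofs are in Appendix B.

#### 3.3.1 Every ranking

For $0\le t\le n-k$, define
$$
\pi_t=(t+1,\dots,t+k,\ 1,\dots,t,\ t+k+1,\dots,n).
$$

**Theorem 3.2.** *Let $1\le k<n$ and $0<\nu<1$.*

*(i) For each instance, the minimum of TopK subject to $\mathrm{NDCG}\ge\nu$ is $r_{t^*+1}$, where $t^*=\max\{t:\mathrm{NDCG}(\pi_t)\ge\nu\}$.*

*(ii) Over all instances of size $n$, the minimum of $G_k$ subject to $\mathrm{NDCG}\ge\nu$ is*
$$
\frac{\psi}{\psi+(1-\nu)L(n)},\qquad
\psi=\Big(\min\{\nu-w_{k+1},\ \nu L(n-k)-L(n)+L(k)\}\Big)_+ .
$$

*(iii) There is an absolute $c>0$ such that, if $0<\rho<1$ and $k\le c(1-\rho)^2n$, some instance has a ranking with $X\ge\rho M$ and $G_k=0$.*

Part (i) is attained, so it dominates every valid bound of the form (1).

The bound (1) itself fails for $n=2$, $k=1$, $r=(1,\tfrac12)$ and $\nu=0.82$. The reversed ranking has NDCG $0.828\ldots$, and $3-3^{0.82}<1$. The claimed lower bound is $0.519\ldots$, but $\mathrm{TopK}=0.5$. The last step of the original proof uses $(1-y)^\nu\ge1-\nu y$, whose direction is reversed for $0<\nu<1$.

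#### 3.3.2 Almost every ranking

The optimal guarantee is determined by lists with one ace and $s$ *decoys* of gain $x$. The decoys are ranked as early as possible, and the ace is either far down the list or in position $k+1$.

**Definition 3.3.** For $x\in[0,1]$, put $I_0=0$ and, for $m,s\ge1$,
$$
I_m=1-x+xL(m),\qquad U_s=xL(s),\qquad
V_s=xL(s)+w_{k+1}-x(w_{k+1}-w_{s+1})_+ .
$$
For $0<\rho<1$, let $\phi_k(\rho)$ be the infimum of the $x\in[0,1]$ such that, for some $s\ge1$,
$$
U_s\ge\max\{I_{s-1},\rho I_{s+1}\}\qquad\text{or}\qquad V_s\ge\max\{I_s,\rho I_{s+1}\}. \tag{3}
$$

The second inequality is strict at $x=1$, $s=k$, so $\phi_k(\rho)<1$.

**Theorem 3.4 (main).** *Fix $k\ge2$ and $0<\rho<1$.*

*(i) If $k>2^{1/\rho}-2$ and $0\le x<\phi_k(\rho)$, there is $C=C(k,\rho,x)$ such that, for every $n>k$ and every instance,*
$$
\Pr\nolimits_\rho(G_k\le x)\le C/n.
$$

*(ii) If $\phi_k(\rho)<x<1$, there are instances with $\liminf_{n\to\infty}\Pr_\rho(G_k\le x)>0$.*

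*(iii) If $k<2^{1/\rho}-2$, then for all large $n$ some instance has $\Pr_\rho(G_k=0)\ge1/(k+1)$.*

**Corollary 3.5.** *For $k\ge2$,*
$$
\phi_k(\rho)\ge\min\Big\{\frac{\rho}{1-\rho w_2},\ \frac1{1+w_2},\ 1-w_{k+1}\Big\}\ge\min\{\rho,\tfrac12\}.
$$
*For fixed $\rho\le\frac12$ and $k>2^{1/\rho}-2$, with $\Pr_\rho$-probability $1-O(1/n)$ uniformly over instances,*
$$
\mathrm{TopK}\ge\max\{\rho r_1,\ r_1-\log_2(1/\rho)\}.
$$

For example, when $\rho=\frac12$, training three architectures almost always comes within one relevance point of the ace. Zhang et al. use a scale of 20 points.

The instances that make Theorem 3.4 sharp have bounded $M$. When $M$ is large, a single architecture suffices and the ratio tends to 1.

**Theorem 3.6.** *There is an absolute constant $C$ such that, for every instance and every $\rho\in(0,1]$, with $\Pr_\rho$-probability at least $1-n^{-2}$,*
$$
G_1\ge1-\frac{C}{\ln(2+\rho M)}-\frac{C}{\rho\ln(n+1)}.
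$$

Lemma B.2 shows that $M\ge n\sigma^2/(5\ln^2(n+1))$, where $\sigma^2$ is the variance of the gains. So $G_1\ge1-O(1/\ln n)$ with this probability whenever $\rho$ and $\sigma^2$ are bounded below.

#### 3.3.3 Comparison with Kendall's tau

Let $\mathrm{KdT}(\pi)=1-4\,\mathrm{inv}(\pi)/(n(n-1))$, where $\mathrm{inv}$ counts inversions.

**Proposition 3.7.** *Fix $0<\tau<1$. Among the rankings with $\mathrm{KdT}\ge\tau$, the fraction that put the ace in the first $k$ positions is at most $C_\tau k/n$.*

Take distinct scores with $g_2$ arbitrarily small, and $k=o(n)$. Then almost every ranking with $\mathrm{KdT}\ge\tau$ has $G_k\le g_2$. Hence no fixed KdT threshold below 1 gives an analogue of Theorem 3.4.

## 4 Conclusion

A fixed NDCG threshold relative to chance needs a linear budget to protect against every ranking, but only a constant budget to protect against almost every ranking. KdT lacks the second property. This gives a precise sense in which NDCG is the better metric for NAS.

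Theorem 3.4 is a counting result. It extends to distributions with density $o(n)$ relative to $\Pr_\rho$, but a particular trained ranker may be exceptional, and then Theorem 3.2 is what applies. The constant in Theorem 3.4(i) is not explicit and the one in Theorem 3.6 is large, so we make no numerical claim at benchmark sizes. The sharp guarantee remains open for $k=1$ and at the boundary $k=2^{1/\rho}-2$.

## A Definitions of notations

In the proofs, architectures are called *items*, and $J$ is an integer with $1\le J\le n/2$.

| Symbol | Meaning |
|---|---|
| $\bar g$, $\sigma^2$ | Mean and variance of a uniformly chosen gain |
| $\ell$ | $\ln(n+1)$ |
| $h$ | The threshold $\rho M$ |
| $u_i$, $z_i$ | $u_i=w_i-w_n$ and $z_i=\ln\frac{n+1}{i+1}$ |
| head | The tuple $(\pi(1),\dots,\pi(J))$ |
| $H$, $Y$ | $H=\mathbb E[X\mid\text{head}]$ and $Y=X-H$ |
| $F(y)$ | $\Pr(Y\ge y\mid\text{head})$ for a fixed head |

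Let $\bar w$ be the mean of $w_{J+1},\dots,w_n$. The centered gains sum to zero, so
$$
H=\sum_{i\le J}(w_i-\bar w)(g_{\pi(i)}-\bar g). \tag{4}
$$
In particular $|H|\le J$. For fixed $J$, we have $\bar w\to0$ as $n\to\infty$.

## B Proof of theorems in Section 3

Lemmas follow the proofs that use them. No lemma depends on a theorem.

### B.1 Proof of Theorem 3.2

**(i)** Suppose the first $k$ positions of $\pi$ avoid the items $1,\dots,t$. Then its first $p$ positions contain at least $\min(p,k)$ items with index above $t$. Among sets of $p$ items with this property, the first $p$ entries of $\pi_t$ have the largest total gain. Summation by parts gives $D(\pi)\le D(\pi_t)$.

Apply this with $t=\min_{i\le k}\pi(i)-1\le n-k$. If $\mathrm{NDCG}(\pi)\ge\nu$, then $t\le t^*$, so $\mathrm{TopK}=r_{t+1}\ge r_{t^*+1}$. The ranking $\pi_{t^*}$ attains equality.

**(ii)** Put
$$
\Psi(m)=\nu L(m)-L(m+k)+L(k)=\sum_{i\le m}(\nu w_i-w_{i+k}).
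$$
The ratio $w_{i+k}/w_i$ increases with $i$, so the summands change sign at most once, from positive to negative. Hence the minimum $\Psi_*$ of $\Psi$ on $\{1,\dots,n-k\}$ is attained at an endpoint, and $\psi=(\Psi_*)_+$.

Let $\mathrm{NDCG}(\pi)\ge\nu$ and $x=G_k$. Write
$$
D(\pi)=\int_0^1\sum_iw_i\mathbf 1\{g_{\pi(i)}>y\}\,dy.
$$
For $x\le y<1$, the number $m$ of gains above $y$ lies in $[1,n-k]$, and all these items come after position $k$. This level therefore contributes at most $-\Psi(m)$ to $D(\pi)-\nu D(\mathrm{id})$. Each level $y<x$ contributes at most $(1-\nu)L(n)$. Thus
$$
0\le D(\pi)-\nu D(\mathrm{id})\le x(1-\nu)L(n)-(1-x)\Psi_*,
$$
which gives the lower bound.

For attainment, let $t$ minimize $\Psi$. Take $t$ gains equal to 1 and the rest equal to the claimed minimum $x$. For $\pi_t$ the second inequality above is an equality, and its right side is nonnegative.

**(iii)** Take $t=\lfloor n/2\rfloor$ gains equal to 1 and the rest 0, so that $\sigma^2\ge2/9$. For $k\le n/2$, the ranking $\pi_t$ has $G_k=0$. By Cauchy–Schwarz and (7) below,
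$$
M-X(\pi_t)=\sum_{i\le k}(w_i-w_{t+i})\le\sum_{i\le k}u_i\le\frac{\sqrt{976k(n+1)}}{\ell^2},
\qquad M\ge\frac{2n}{45\ell^2}.
$$
So $M-X(\pi_t)\le(1-\rho)M$ if $c$ is small enough. ∎

### B.2 Proof of Theorem 3.4

The condition $k>2^{1/\rho}-2$ is equivalent to $\rho>w_{k+1}$.

For a sequence $a_1\ge a_2\ge\dots\ge0$, write $A_j=\sum_{i\le j}w_ia_i$ for $0\le j\le\infty$. A *placement* assigns finitely many distinct items $i$ to distinct positions $p$. Its *value* is $\sum w_pa_i$. It is *poor* if every item placed in a position $p\le k$ has $a_i\le xa_1$.

**(i)** Suppose no such $C$ exists. Then there is a sequence of instances with
$$
n\Pr\nolimits_\rho(G_k\le x)\to\infty. \tag{5}
$$
In particular $n\to\infty$. If $M\to\infty$ along a subsequence, Theorem 3.6 contradicts (5), because $x<1$. So we may pass to a subsequence on which
$$
M\to M_\infty<\infty,\qquad \bar g\to\gamma,\qquad g_i-\bar g\to a_i\ \text{ for every } i.
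$$
The $a_i$ are nonincreasing, and they are nonnegative because $\bar g\le g_i+i/n$. Also $a_1=1-\gamma$. Put $h_\infty=\rho M_\infty$.

For fixed $J$, (4) gives $H\le A_J+o(1)$ uniformly over heads, and $H\to A_J$ for the head $(1,\dots,J)$. Since $H\le M$, we obtain $A_\infty\le M_\infty$. It follows that $h_\infty\ge\rho A_\infty$, and that $a_i\to0$ because $\sum_iw_i=\infty$.

*Case 1: $A_\infty\le h_\infty$.* Let $\delta=(1-x)/9$ and fix $J$ with $40w_J\le\delta$. For large $n$, every head has $H\le h+\delta$, and $\delta^2\ge40C_0M/\ell$, where $C_0$ is the constant of Lemma B.2. Lemma B.5 gives $\Pr_\rho(G_1\le x)\le n^{-2}$, contradicting (5).

*Case 2: $A_\infty>h_\infty$.* Here $a_1>0$. Choose $j\ge1$ with $A_{j-1}\le h_\infty<A_j$. The head $(1,\dots,j)$ has probability at least $n^{-j}$. Given this head, $H\to A_j$, and $Y\to0$ in probability by Lemma B.2. Hence $\Pr(X\ge h)\ge\frac12n^{-j}$ for large $n$.

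Fix $\theta>0$. Choose $J$ with $\theta/(2w_J)\ge j+1$, and then $m$ with $Ja_{m+1}<\theta$. Lemma B.2 with $\beta=\ell/(2w_J)$ gives
$$
\Pr(Y\ge\theta)\le\exp\Big(-\frac{\theta\ell}{2w_J}+\frac{C_0M}{4w_J^2}\Big)=O(n^{-j-1}).
$$
The probability that the head contains more than $j$ of the items $1,\dots,m$ is also $O(n^{-j-1})$. So both events have $\Pr_\rho$-probability $O(1/n)$. By (5), for every large $n$ some ranking avoids both events and has $X\ge h$ and $G_k\le x$.

For such a ranking, the items among $1,\dots,m$ that lie in the head form a placement of at most $j$ items. There are finitely many possible placements, so one occurs for infinitely many $n$. By (4), its value is at least $h_\infty-2\theta$. It is poor, since each of its items in the first $k$ positions has
$$
a_i\le x-\gamma\le x(1-\gamma)=xa_1.
$$

Among poor placements of at most $j$ items, the largest value $W$ is attained. Indeed, it suffices to use positions up to $k+j$, the first $j$ items with $a_i>xa_1$, and the first $j$ with $a_i\le xa_1$. Letting $\theta\to0$ gives $W\ge h_\infty$, and therefore
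$$
W\ge\max\{A_{j-1},\ \rho A_\infty\}. \tag{6}
$$
Lemma B.1 now yields $x\ge\phi_k(\rho)$, a contradiction.

**(ii)** As functions of $x$, both $U_s$ and $V_s$ have slope greater than $L(s+1)-1$. Each $I_m$ with $m\le s+1$ has slope at most $L(s+1)-1$. So for $x>\phi_k(\rho)$, one of the inequalities (3) is strict for some $s$. Let $(W,j)$ be $(U_s,s)$ or $(V_s,s+1)$ accordingly, and choose $d$ with
$$
\max\{I_{j-1},\rho I_{s+1}\}<d<W.
$$

Start with the ace and $s$ decoys of gain $x$. Append finitely many gains in $(0,x]$ to make $D(\mathrm{id})=d/\rho$, which is possible since $\sum_iw_i=\infty$. Let $m$ be the number of gains so far, and pad with zeros to length $n$. Then $\mathbb ED\to0$, so the event $X\ge h$ is $D\ge d+o(1)$.

Fix $J$ with $I_{j-1}+mw_J<d$. For large $n$, the event requires at least $j$ nonzero gains in the first $J$ positions, so its probability is $O(n^{-j})$.

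On the other hand, $U_s$ is the value of placing the decoys in positions $1,\dots,s$. Likewise $V_s$ is the value of placing the ace in position $k+1$ and the decoys in the first $s$ other positions. With probability at least $(1-o(1))n^{-j}$, a uniform ranking contains the relevant placement and has the ace after position $k$. For large $n$, such rankings have $X\ge h$ and $G_k\le x$. Dividing the two probabilities proves (ii).

**(iii)** Take $g=(1,0,\dots,0)$. Under $\Pr_\rho$, the position of the ace is uniform on the initial segment
$$
\{p:\ w_p\ge\rho+(1-\rho)L(n)/n\}.
$$
Since $\rho<w_{k+1}$, this segment contains $k+1$ for large $n$. ∎

**Proof of Corollary 3.5.** In (3), the inequality for $U_1$ forces $x\ge\rho/(1-\rho w_2)$. For $s\ge2$, the inequality $U_s\ge I_{s-1}$ forces $x\ge1/(1+w_s)\ge1/(1+w_2)$. Finally, $V_s\ge I_s$ forces $x\ge1-w_{k+1}$. This proves the bound on $\phi_k$.

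If $w_{k+1}<\rho\le\frac12$, all three quantities exceed $\rho$. Apply Theorem 3.4(i) with $x=\rho$, and then (2). ∎

**Lemma B.1.** *Let $k\ge2$, $w_{k+1}<\rho<1$, $0\le x<1$ and $a_1>0$. If a poor placement of at most $j$ items has a value $W$ satisfying (6), then $x\ge\phi_k(\rho)$.*

*Proof.* Scale so that $a_1=1$. Decreasing $j$ preserves (6), so assume exactly $j\ge1$ items are placed. Call an item *high* if $a_i>x$ and *low* otherwise. Let $t$ high items and $s=j-t$ low items be placed.

First, $s\ge1$. Otherwise $W\le\sum_{i\le j}w_{k+i}a_i$. For $j=1$ this gives $W\le w_{k+1}<\rho A_\infty$. For $j\ge2$ it gives
$$
A_{j-1}-W\ge1-w_{k+1}-w_{k+j}\ge1-w_3-w_4>0.
$$
Both contradict (6).

We now make three changes, each preserving (6) and keeping the placement poor.

1. If $t\ge1$ and the ace is unplaced, substitute it for a placed high item. Then delete all unplaced items except the ace, and pad the sequence with zeros. The value $W$ does not decrease and no $A_m$ increases.
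2. Put the placed high items in positions $k+1,\dots,k+t$ and the low ones in the first $s$ other positions, each group in decreasing order. For every $q$, the $q$ largest placed items then have the greatest total discount that a poor placement allows. So $W$ does not decrease.
3. Raise each placed low item to $x$. The $i$-th such item is in position at most $t+i$, and its index in the sequence is $\max(t,1)+i$. So $W$ increases at least as much as any $A_m$.

If $t=0$, we now have $W=U_s$, $A_{j-1}=I_{s-1}$ and $A_\infty=I_{s+1}$. If $t=1$, we have $W=V_s$, $A_{j-1}=I_s$ and $A_\infty=I_{s+1}$. In both cases (3) holds.

Suppose $2\le t\le j-1$, and put $\eta=w_j/L(j)$. Here $A_\infty=A_j\ge xL(j)$, so
$$
W\ge A_{j-1}=A_j-xw_j\ge(1-\eta)A_j.
$$
Lower $a_2,\dots,a_t$ to $x$. Both $A_{j-1}$ and $A_j$ fall by $\alpha$, and $W$ falls by $\alpha'$, where
$$
\alpha=\sum_{i=2}^tw_i(a_i-x),\qquad\alpha'=\sum_{i=2}^tw_{k+i}(a_i-x).
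$$
We claim that $\alpha'\le(1-\eta)\alpha$. Given the claim, neither $W-A_{j-1}$ nor $W/A_j$ decreases, so (6) persists. Repeating step 2 then reduces us to $t=1$.

The numbers $a_i-x$ are nonnegative and nonincreasing. By summation by parts, it suffices to prove
$$
\sum_{i=2}^m(w_i-w_{k+i})\ge\eta\,(L(m)-1)\qquad(2\le m\le j-1).
$$
Since $k\ge2$ and $j\ge m+1$, this follows from
$$
w_2+w_3-w_{m+1}-w_{m+2}\ge w_{m+1}\frac{L(m)-1}{L(m+1)}.
$$
For $m=2$ the two sides are $0.200\ldots$ and $0.148\ldots$. For $m=3$ they are $0.313\ldots$ and $0.190\ldots$. For $m\ge4$ the left side is at least $w_2+w_3-w_5-w_6>0.3878$, and the right side is less than $w_5<0.3869$. ∎

### B.3 Proof of Theorem 3.6

If $h<2$, the statement is trivial once $C\ge\ln4$. Otherwise set $J=\lfloor h/2\rfloor$. Then $1\le J\le n/2$, because $h\le M\le n$. By (4), every head has $h-H\ge h/2=\rho M/2$. So the hypotheses of Lemma B.5 hold with
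$$
\delta=40w_J+\frac{80C_0}{\rho\ell}.
$$
That lemma gives $G_1>1-9\delta$ with probability at least $1-n^{-2}$. Finally, $(J+1)^3\ge2J+4>h+2$, so $w_J\le3/\ln(2+h)$. ∎

**Lemma B.2.** *For every instance,*
$$
M\ge\frac{n\sigma^2}{5\ell^2},\qquad\sum_{i\le n}u_i^2e^{z_i/2}\le\frac{976(n+1)}{\ell^4}. \tag{7}
$$
*With $C_0=7320$, for every head and every $|\beta|\le\ell/(2w_J)$,*
$$
\mathbb E[e^{\beta Y}\mid\mathrm{head}]\le\exp(C_0\beta^2M/\ell^2).
$$
*In particular $\mathbb E[Y^2\mid\mathrm{head}]\le2C_0M/\ell^2$.*

*Proof.* By the mean value theorem, $w_i-w_j\ge\kappa(j-i)$ for $i<j\le n$, where $\kappa=\ln2/((n+1)\ell^2)$. Therefore
$$
nM=\sum_{i<j}(w_i-w_j)(g_i-g_j)\ge\kappa\sum_{i<j}(j-i)(g_i-g_j)
=\frac{\kappa n}2\sum_{i<j}(g_i-g_j).
$$
The last equality follows by comparing the coefficients of each $g_i$. The last sum is at least $\sum_{i<j}(g_i-g_j)^2=n^2\sigma^2$. Since $n\ge2$, this proves the first part of (7).

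Next, $u_i=w_iz_i/\ell$ and $w_i\ell=\ln2+w_iz_i\le1+z_i$. Comparing a monotone sum with an integral gives
$$
\ell^4\sum_iu_i^2e^{z_i/2}\le\sum_iz_i^2(1+z_i)^2e^{z_i/2}
\le(n+1)\int_0^\infty z^2(1+z)^2e^{-z/2}dz=976(n+1).
$$

Fix a head, and let $\bar g'$ be the mean of the remaining gains. For $i>J$, put $\xi_i=g_{\pi(i)}-\bar g'$. These variables sum to zero, so $Y=\sum_{i>J}u_i\xi_i$. Each has mean zero, absolute value at most 1, and variance at most $n\sigma^2/(n-J)\le2\sigma^2$.

The coordinates of a uniformly permuted vector are negatively associated. Consequently $\mathbb E\prod_if_i(\xi_i)\le\prod_i\mathbb Ef_i(\xi_i)$ whenever the $f_i$ are nonnegative and all nondecreasing, or all nonincreasing (Joag-Dev and Proschan, 1983). Since $u_i\ge0$, this applies to $f_i(\xi)=e^{\beta u_i\xi}$.

For $i>J$ we have $|\beta|u_i\le z_i/2$. Using $e^y\le1+y+y^2e^{|y|}/2$, we get
$$
\mathbb E[e^{\beta Y}\mid\text{head}]\le\exp\Big(\beta^2\sigma^2\sum_iu_i^2e^{z_i/2}\Big).
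$$
Now apply (7) and $n+1\le3n/2$. The second-moment bound follows by letting $\beta\to0$. ∎

**Lemma B.3.** *Fix a head and put $b=w_J$. For all $a\le d$ and $\delta\ge0$,*
$$
F(a)\,F(d+\delta+3b)\le n^5\,F(a+\delta)\,F(d).
$$

*Proof.* Let $N=n-J$. Extend $Y$ to all maps $f$ from the last $N$ positions to the remaining $N$ items by
$$
Y(f)=\sum_{i>J}w_i(g_{f(i)}-\bar g').
$$
Changing one value of $f$ changes $Y$ by at most $b$.

Take bijections $\pi,\pi'$ with $Y(\pi)\ge a$ and $Y(\pi')\ge d+\delta+3b$. List the positions as $p_1,\dots,p_N$ along the cycles of $\pi^{-1}\pi'$. Start each cycle at its least element, and order the cycles by these elements. For $0\le t\le N$, let $f_t,f'_t$ be the maps obtained from $\pi,\pi'$ by exchanging their values on $p_1,\dots,p_t$. Then
$$
Y(f_t)+Y(f'_t)\ge a+d+\delta+3b.
$$

Let $t$ be the last index with $Y(f'_t)\ge d+b$. It exists because $t=0$ qualifies. If $t<N$, then $Y(f'_t)<d+2b$, so $Y(f_t)\ge a+\delta+b$. If $t=N$, the same conclusion holds because $f_N=\pi'$ and $d\ge a$.

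At most one cycle has been partly exchanged, and only along a consecutive arc. So each of $f_t,f'_t$ misses at most one item, and becomes a bijection after changing at most one value. Make these changes by a fixed rule. The resulting bijections have $Y\ge a+\delta$ and $Y\ge d$, respectively.

It remains to count preimages. Record $t$ and, for each of the two maps, the changed position and its former value. If nothing was changed, record any position and its value. There are at most $(N+1)N^4\le n^5$ records.

The output and the record determine $f_t$ and $f'_t$. These determine the unordered pair $\{\pi(p),\pi'(p)\}$ at every position $p$. Linking positions whose pairs share an item recovers the cycles as sets, and hence their order. The index $t$ then tells us whether the least position $p$ of each cycle was exchanged, so we know $\pi(p)$ and $\pi'(p)$. In a nontrivial cycle, the next position is the other one whose pair contains $\pi'(p)$, and $\pi$ takes that value there. Continuing around each cycle recovers $\pi$ and $\pi'$. The map is thus at most $n^5$-to-one. ∎

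**Lemma B.4.** *Fix a head. If $d\ge0$, $\delta\ge40w_J$ and $\delta\max(\delta,d)\ge40C_0M/\ell$, then*
$$
F(d+2\delta)\le n^{-3}F(d).
$$

*Proof.* We may assume $F(d)>0$. Put $b=w_J$. Since $Y$ has mean zero and $Y\le(n-1)b$, we have $F(-b)\ge1/n$.

Let $q=\lfloor(d+b)/\delta\rfloor+1$, so that $q\delta\ge\max(\delta,d)$. Apply Lemma B.3 at the points $a=i\delta-b\le d$ for $0\le i<q$, and multiply. As $3b\le\delta$,
$$
\Big(\frac{F(d+2\delta)}{n^5F(d)}\Big)^q\le\frac{F(q\delta-b)}{F(-b)}\le nF(q\delta-b).
$$
Lemma B.2 applies with $\beta=20\ell/\delta\le\ell/(2b)$. With Markov's inequality it gives
$$
F(q\delta-b)\le\exp\Big(-20q\ell+\frac\ell2+\frac{400C_0M}{\delta^2}\Big)\le\exp\Big(-10q\ell+\frac\ell2\Big).
$$
Hence $nF(q\delta-b)\le n^{-8q}$. Taking $q$-th roots completes the proof. ∎

**Lemma B.5.** *Let $\delta\ge40w_J$. Suppose every head satisfies $H\le h+\delta$ and $\delta\max(\delta,h-H)\ge40C_0M/\ell$. Then*
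$$
\Pr\nolimits_\rho(G_1\le1-9\delta)\le n^{-2}.
$$

*Proof.* For each head, put $d=(h-H)_+$. Then $Y\ge d$ implies $X\ge h$, and $X\ge h+3\delta$ implies $Y\ge d+2\delta$. Averaging Lemma B.4 over heads gives
$$
\Pr(X\ge h+3\delta)\le n^{-3}\Pr(X\ge h).
$$
Take a ranking with $X\ge h$ and $G_1\le1-9\delta$, and exchange the ace with its first item. This raises $X$ by at least $9\delta(1-w_2)\ge3\delta$. Each resulting ranking has at most $n$ preimages, so
$$
\Pr(X\ge h,\ G_1\le1-9\delta)\le n\Pr(X\ge h+3\delta)\le n^{-2}\Pr(X\ge h).
$$
Dividing by $\Pr(X\ge h)$ proves the lemma. ∎

### B.4 Proof of Proposition 3.7

Let $Z_i$ count the items $j>i$ that precede item $i$. For a uniform ranking, the $Z_i$ are independent and uniform on $\{0,\dots,n-i\}$. Their sum is $\mathrm{inv}(\pi)$, and the ace is in position $Z_1+1$.

Put $\eta=(1-\tau)/4$, $d=\lfloor\eta n(n-1)\rfloor$ and $d_0=\lfloor\eta n(n-1)/2\rfloor$. Let $\Phi$ be the distribution function of $\sum_{i\ge2}Z_i$. Given $\mathrm{KdT}\ge\tau$, the probability that $Z_1=z$ is proportional to $\Phi(d-z)$.

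The function $\Phi$ is log-concave on the nonnegative integers, because convolution preserves log-concavity of sequences without internal zeros. Each event $Z_i\le\eta(n-i)$ has probability at least $\eta/2$, so $\Phi(d_0)\ge(\eta/2)^n$.

For large $n$, we have $d-d_0\ge\eta n^2/4\ge n$. Thus, for $0\le z<n$,
$$
\Phi(d)\ge\Phi(d-z)\ge\Phi(d)\,\Phi(d_0)^{z/(d-d_0)}\ge(\eta/2)^{4/\eta}\,\Phi(d).
$$
Each position of the ace therefore has conditional probability at most $(2/\eta)^{4/\eta}/n$. Sum over the first $k$ positions, and enlarge the constant to cover the remaining values of $n$. ∎
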